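\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\px}{Prox}
\DeclareMathOperator*{\amin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{An Elementary Convergence Proof for Splitting Proximal Point
Algorithms with Prox-Convex Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
De Brito, Lara and Thang proved that the splitting proximal point algorithm
converges to a minimizer of a finite sum of Lipschitz prox-convex functions
when the components are taken in permuted order, and does so almost surely when
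they are sampled at random. We prove both theorems, under the same hypotheses,
by one short argument. It rests on a bound for the probability of leaving a ball
centered at a minimizer, which is applied first to large balls and then to small
ones. The proof is self-contained. It needs neither a supermartingale
convergence theorem nor a countable dense set of minimizers.

\medskip
\noindent{\bf Keywords:} Splitting algorithms; Proximal point algorithms;
Prox-convexity; Almost sure convergence.
\end{abstract}

\section{Introduction}

Many objective functions in optimization are sums of terms that are easy to
handle one at a time. The proximal point algorithm \cite{Rock} does not take
advantage of this, since each of its steps involves the whole sum. Splitting
versions use one term per step, in an order that is either prescribed or random.

We consider such algorithms for the problem
\begin{equation}\label{main}
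 \min_{x\in K} f(x):=\sum_{i=1}^N f_i(x),
\end{equation}
where $K\subseteq\R^n$ is closed, but possibly nonconvex and unbounded, and the
components $f_i:K\to\R$ are Lipschitz continuous and prox-convex, a notion due
to Grad and Lara \cite{GL}.

For convex components, convergence in cyclic and in random order was proved by
Bertsekas \cite{Bertsekas}, following the analysis of incremental subgradient
methods in \cite{NB}. Ba\v{c}\'ak \cite{Bacak} carried these results over to
locally compact Hadamard spaces. De Brito, Lara and Thang
\cite[Theorems 3.1 and 3.3]{BLT} obtained them for problem \eqref{main}, with a
separate proof for each of their two methods.

The random order is the harder case, and its usual proof has two layers. First,
the Robbins--Siegmund theorem \cite{RS}, which rests on Doob's convergence
theorem, shows that $\|x_k-y\|$ converges almost surely for each fixed minimizer
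$y$. One would like to take for $y$ a cluster point of the iterates $(x_k)$, but
that point is random and the exceptional null set depends on $y$. The second
layer therefore applies the theorem to a countable dense set of minimizers and
concludes by approximation. This is the route of \cite{BLT}. It is also the
route of the general theory of stochastic quasi-Fej\'er sequences \cite{CP} and
of its recent use for splitting methods in \cite{Pischke}.

Our proof dispenses with both layers. We bound directly the probability that the
iterates ever leave a ball centered at a minimizer. Large balls show that the
iterates come arbitrarily close to the solution set. Small balls show that, once
they are close to a minimizer at a late time, they probably stay close to it
forever. Hence they form a Cauchy sequence. The center of the small ball is
chosen from the past of the sequence, so the difficulty with null sets does not
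arise. Apart from finite sums and elementary limits, we use only the
Bolzano--Weierstrass theorem and monotone convergence. The same lines cover the
permuted order.

The ingredients have precedents. Lemma \ref{lem:round} is the standard estimate
of \cite{NB,Bertsekas,Bacak,BLT}, which we prove again. Stopping at a first exit
time is the device behind the maximal inequalities of Kolmogorov \cite{Kol} and
Ville \cite{Ville}, and behind Kushner's stability theory \cite{Kushner}. Zhou
et al.\ \cite{Zhou} also begin by showing that the iterates visit every
neighborhood of the solution set, but they finish with a supermartingale
convergence lemma. The work closest to our second step is that of Pischke and
Powell \cite{PP}, building on \cite{NPP1}. They obtain rates of convergence by
comparing the process with a nearly closest solution, selected from its past.
They assume a regularity condition in mean and use a measurable selection
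theorem, neither of which is needed here. See also \cite{NPP2} for a
quantitative theory under compactness. Our contribution is the observation that
one exit estimate, used twice, is the entire convergence proof.

Section \ref{sec:02} recalls prox-convexity and estimates the effect of a few
consecutive proximal steps. Section \ref{sec:03} states the two methods and
proves their convergence. Section \ref{sec:04} illustrates the theorem and its
hypotheses, and Section \ref{sec:05} contains closing comments.

\section{Preliminaries and Basic Definitions}\label{sec:02}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner
product and norm, and $\mathbb{B}(y,\rho)$ for the closed ball with center $y$
and radius $\rho$. Throughout, $K\subseteq\R^n$ is nonempty and closed. For a
Lipschitz function $h:K\to\R$, a stepsize $\beta>0$ and $z\in\R^n$, let
\[
 \px_{\beta h}(K,z):=\amin_{y\in K}
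 \Big\{h(y)+\frac{1}{2\beta}\|y-z\|^2\Big\}.
\]
This set is nonempty, because the function in braces is continuous and coercive.

\begin{definition}[see \cite{GL} and {\cite[Definition 2.1]{BLT}}]
The function $h$ is \emph{prox-convex on $K$ with modulus $\alpha>0$}, for the
stepsize $\beta$, if for all $z\in K$ and $u\in\px_{\beta h}(K,z)$,
\begin{equation}\label{eq:def}
 h(u)-h(y)\le\frac{\alpha}{\beta}\langle u-z,\,y-u\rangle,
 \qquad\forall\,y\in K.
\end{equation}
\end{definition}

With $t:=\beta/\alpha$, expanding the squares shows that \eqref{eq:def} is the
same as
\begin{equation}\label{eq:three}
 2t\big(h(u)-h(y)\big)\le\|z-y\|^2-\|u-y\|^2-\|u-z\|^2,
 \qquad\forall\,y\in K.
\end{equation}
If $u$ and $u'$ are two proximal points of $z\in K$, adding \eqref{eq:three} for
the pairs $(u,u')$ and $(u',u)$ gives $0\le-2\|u-u'\|^2$. So the proximal point
of $z$ is unique.

\begin{lemma}\label{lem:round}
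Let $h_1,\dots,h_m$ be $L$-Lipschitz and prox-convex on $K$ with modulus
$\alpha$ for the stepsize $\beta$. Put $t=\beta/\alpha$ and $H=h_1+\dots+h_m$.
If $u_0\in K$ and $u_j\in\px_{\beta h_j}(K,u_{j-1})$ for $j=1,\dots,m$, then
$\|u_j-u_0\|\le mLt$ for all these $j$, and
\begin{equation}\label{eq:round}
 \|u_m-y\|^2-\|u_0-y\|^2+2t\big(H(u_0)-H(y)\big)\le 2(mLt)^2,
 \qquad\forall\,y\in K.
\end{equation}
\end{lemma}

\begin{proof}
Taking $y=z$ in \eqref{eq:three} gives
$\|u-z\|^2\le t(h(z)-h(u))\le Lt\|u-z\|$. Thus every step has length at most
$Lt$, so $\|u_j-u_0\|\le mLt$ and $h_j(u_0)\le h_j(u_j)+mL^2t$. Combining the
last bound with \eqref{eq:three} for the $j$th step, we get
\[
 2t\big(h_j(u_0)-h_j(y)\big)\le\|u_{j-1}-y\|^2-\|u_j-y\|^2+2mL^2t^2 .
\]
The sum of these inequalities over $j$ is \eqref{eq:round}.
\end{proof}

\section{Splitting Proximal Point Algorithms}\label{sec:03}

We work under the hypotheses of \cite[Theorems 3.1 and 3.3]{BLT}:
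\begin{itemize}
 \item[(A1)] The stepsizes $\beta_k>0$ satisfy $\sum_{k\ge0}\beta_k=+\infty$
 and $\sum_{k\ge0}\beta_k^2<+\infty$.
 \item[(A2)] Each $f_i:K\to\R$ is Lipschitz continuous, and is prox-convex on
 $K$ with modulus $\alpha>0$ for the stepsizes $\beta_k$.
 \item[(A3)] The set $S:=\amin_K f$ is nonempty.
\end{itemize}
Let $L$ be the largest of the $N$ Lipschitz constants, $f_*:=\min_K f$ and
$t_k:=\beta_k/\alpha$.

\subsection{Permuted-order and Random Order Versions}

Both methods start from an arbitrary point $x_0\in\R^n$.

\paragraph{Method 1 (Permuted-order version).}
For each $k\ge0$, take any permutation $\pi_k$ of $\{1,\dots,N\}$ and let
\[
 x_{kN+j}\in\px_{\beta_kf_{\pi_k(j)}}(K,x_{kN+j-1}),\qquad j=1,\dots,N.
\]

\paragraph{Method 2 (Stochastic version).}
Draw $r_0,r_1,\dots$ independently and uniformly from $\{1,\dots,N\}$ and let
\[
 x_{k+1}\in\px_{\beta_kf_{r_k}}(K,x_k),\qquad k\ge0.
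\]

All iterates after $x_0$ lie in $K$, so only the first step can involve a
choice, and only if $x_0\notin K$. In Method 2 we fix any such choice for each
value of $r_0$.

We regard the draws as the coordinates of
$\Sigma=\{1,\dots,N\}^{\mathbb{N}_0}$, with the uniform product measure $\PP$.
A \emph{cylinder of length $k$} is an event $A$ that prescribes
$r_0,\dots,r_{k-1}$. We write $\PP_A$ and $\E_A$ for probability and expectation
given $A$, and $\E_k$ for the average over the $N$ values of $r_k$ with the
earlier draws held fixed.

To treat the methods together, set
\[
 z_k:=x_{km},\qquad\text{where $m=N$ in Method 1 and $m=1$ in Method 2.}
\]
In both cases $z_k$ is determined by $r_0,\dots,r_{k-1}$. In Method 1 it does
not depend on the draws at all, so almost sure convergence simply means
convergence. Finally, for $k\ge1$, put
\[
 g_k:=\frac{2mt_k}{N}\big(f(z_k)-f_*\big)\ge0,\qquad
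 c_k:=2(mLt_k)^2,\qquad
 \varepsilon_k:=\sum_{j\ge k}c_j .
\]
By (A1), $\varepsilon_k$ is finite and tends to $0$.

Apply Lemma \ref{lem:round} to the $m$ steps from $z_k$ to $z_{k+1}$. We have
$H=f$ in Method 1 and $H=f_{r_k}$ in Method 2, so $\E_kH=\frac mNf$ in both.
Hence
\begin{equation}\label{eq:drift}
 \E_k\|z_{k+1}-y\|^2-\|z_k-y\|^2+g_k\le c_k,
 \qquad\forall\,y\in S,\ k\ge1.
\end{equation}

\subsection{Convergence Analysis}

We sum \eqref{eq:drift} until the iterates leave a ball.

\begin{proposition}\label{prop:exit}
Let $A$ be a cylinder of length $k\ge1$, so that $z_k$ is constant on $A$, and
let $y\in S$ and $\rho>0$. With $\PP_A$-probability at least
\[
 1-\frac{\|z_k-y\|^2+\varepsilon_k}{\rho^2},
\]
the sequence $(z_j)_{j\ge k}$ stays in $\mathbb{B}(y,\rho)$ and has a cluster
point in $S$.
\end{proposition}

\begin{proof}
Let $T$ be the first $j\ge k$ with $\|z_j-y\|>\rho$, and $T=\infty$ if there is
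none. The event $\{j<T\}$ is determined by $r_0,\dots,r_{j-1}$. Multiplying
\eqref{eq:drift} at index $j\ge k$ by its indicator and averaging over $A$, we
therefore obtain
\[
 \E_A\Big[\mathbf{1}_{\{j<T\}}
 \big(\|z_{j+1}-y\|^2-\|z_j-y\|^2+g_j\big)\Big]\le c_j .
\]
The sum over $k\le j<l$ telescopes to
\[
 \E_A\Big[\|z_{\min\{T,l\}}-y\|^2+\sum_{k\le j<\min\{T,l\}}g_j\Big]
 \le\|z_k-y\|^2+\varepsilon_k .
\]
The first term in brackets exceeds $\rho^2$ when $T\le l$. Letting
$l\to\infty$, monotone convergence gives
\begin{equation}\label{eq:exit}
 \rho^2\,\PP_A(T<\infty)+\E_A\Big[\sum_{k\le j<T}g_j\Big]
 \le\|z_k-y\|^2+\varepsilon_k .
\end{equation}
So the event $\{T=\infty\}$ has at least the stated probability, and
$\sum_j g_j<\infty$ holds $\PP_A$-almost surely on it. Since
$\sum_j t_j=\infty$, this forces $f(z_j)\to f_*$ along a subsequence. That
subsequence lies in the compact set $K\cap\mathbb{B}(y,\rho)$, so it has a
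cluster point, which belongs to $S$ because $f$ is continuous.
\end{proof}

Two applications of this proposition give the main result.

\begin{theorem}\label{thm:main}
Assume {\rm(A1)--(A3)}. Then the sequence $(x_l)$ of Method 1 converges to a
minimizer of $f$ on $K$, and the sequence $(x_l)$ of Method 2 does so with
probability $1$.
\end{theorem}

\begin{proof}
\emph{Large balls.} Fix $y\in S$, apply Proposition \ref{prop:exit} to each
cylinder of length $1$, and let $\rho\to\infty$. It follows that $(z_k)$ almost
surely has a cluster point in $S$.

\smallskip
\emph{Small balls.} Let $D:=\lim_{k\to\infty}\sup_{i,j\ge k}\|z_i-z_j\|$ and fix
$\rho>0$. Let $\tau$ be the first $k\ge1$ such that
\begin{equation}\label{eq:near}
 \|z_k-y\|^2+\varepsilon_k\le\rho^3\quad\text{for some }y\in S .
\end{equation}
By the first step and $\varepsilon_k\to0$, the time $\tau$ is almost surely
finite. The event $\{\tau=k\}$ is determined by $r_0,\dots,r_{k-1}$, so it is a
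disjoint union of cylinders of length $k$. As $k$ varies, these cylinders
partition $\Sigma$ up to a null set. On each of them, say $A$, the point $z_k$
is constant, and we choose one $y$ satisfying \eqref{eq:near}. By Proposition
\ref{prop:exit}, the sequence $(z_j)_{j\ge k}$ stays in $\mathbb{B}(y,\rho)$
with $\PP_A$-probability at least $1-\rho$. Hence $\PP_A(D>2\rho)\le\rho$, and
summing over the partition with weights $\PP(A)$ gives
\[
 \PP(D>2\rho)\le\rho .
\]
Letting $\rho\downarrow0$, we find that $D=0$ almost surely.

\smallskip
Thus, almost surely, $(z_k)$ is a Cauchy sequence with a cluster point in $S$,
and so it converges to that point. The whole sequence $(x_l)$ has the same
limit, since Lemma \ref{lem:round} gives $\|x_{km+j}-z_k\|\le mLt_k\to0$ for
$1\le j\le m$.
\end{proof}

\begin{remark}
For Method 1 alone no stopping is needed, because \eqref{eq:drift} sums to
\[
 \|z_l-y\|^2+\sum_{k\le j<l}g_j\le\|z_k-y\|^2+\varepsilon_k,
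 \qquad y\in S,\quad l\ge k\ge1 .
\]
Taking $k=1$ yields a cluster point $x^*\in S$. Taking $y=x^*$ and letting
$k\to\infty$ along a subsequence with $z_k\to x^*$ yields convergence. This is
the classical deterministic argument. Inequality \eqref{eq:exit} is what allows
the same two steps to be carried out for the random order.
\end{remark}

\section{Examples}\label{sec:04}

Nothing in this section is used in the proof. The first example shows how much
probability theory the theorem contains.

\begin{example}
Let $K=\R$, $f_1(x)=x$ and $f_2(x)=-x$. Then (A2) holds with $\alpha=1$, we have
$S=\R$, and Method 2 produces $x_k=x_0+\sum_{j<k}\pm\beta_j$ with independent
fair signs. Any proof of Theorem \ref{thm:main} therefore proves Rademacher's
theorem that a series with random signs and square-summable coefficients
converges almost surely. In this case \eqref{eq:exit} is, up to a constant,
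Kolmogorov's maximal inequality, the usual tool for that theorem.
\end{example}

Prox-convexity is defined for a given stepsize. In (A2) it is required for the
stepsizes that the methods use, exactly as in the proofs of
\cite[Propositions 3.1 and 3.2]{BLT}. Requiring it only for $\beta=1$ would make
the theorem false.

\begin{example}
Let $N=1$, $K=[0,1]$ and $f(x)=-x^2$. For $\beta=1$, every $z\in K$ has the
proximal point $1$, and \eqref{eq:def} holds with $\alpha=1$ because
$y^2-1\le(1-z)(y-1)$ for $y,z\in K$. However, for $\beta<1/2$ the proximal point
of $0$ is $0$. With $x_0=0$ and $\beta_k=1/(k+3)$, both methods remain at the
maximizer of $f$.
\end{example}

\begin{remark}
Together with (A1), hypothesis (A2) is close to convexity. Fix a component $h$
and $z\in K$, let $u_k\in\px_{\beta_kh}(K,z)$ and put $v_k=(z-u_k)/t_k$. By
Lemma \ref{lem:round}, $\|v_k\|\le L$ and $u_k\to z$. Inequality \eqref{eq:def}
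reads $h(y)\ge h(u_k)+\langle v_k,y-u_k\rangle$, so any cluster point $v$ of
$(v_k)$ satisfies
\[
 h(y)\ge h(z)+\langle v,y-z\rangle,\qquad\forall\,y\in K .
\]
Hence $h$ agrees on $K$ with a supremum of affine functions, and it is convex if
$K$ is convex. In particular, $-x^2-x$ on $[0,r]$, $r>0$, does not satisfy
\eqref{eq:def} with $\alpha=1$ for all $\beta>0$, contrary to
\cite[Example 2.1(i)]{BLT}. This does not affect the validity of the convergence
theorems.
\end{remark}

\section{Conclusions}\label{sec:05}

Both convergence theorems of \cite{BLT} follow from the exit estimate
\eqref{eq:exit}, which is a telescoping sum stopped at the boundary of a ball.
The argument needs no separate analysis of the two orders, no convergence
theorem for supermartingales and no approximation by a dense set of minimizers.

The convergence of $(z_k)$ was deduced from \eqref{eq:drift} without further
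reference to proximal steps. The same proof therefore applies to other methods
that sample from finitely many components and satisfy an inequality of this
form, such as the incremental subgradient methods of \cite{NB}.

\end{document}
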